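# THE CONVEX RELAXATION OF EUCLIDEAN DISTANCE EMBEDDING ON A SPHERE: A SHORT LOCAL ANALYSIS OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Qi and Xiu solve the convex relaxation of Euclidean distance embedding on a sphere of unknown radius by a semismooth Newton method. Their main result is that, under constraint nondegeneracy at the solution, all the generalized Jacobians there are positive definite and the method converges locally at a quadratic rate. We give a short self-contained proof at the same generality. The only structural information it needs about the generalized Jacobian is one identity, obtained by differentiating a complementarity equation. This identity yields both the positive definiteness and the quadratic error estimate, so strong semismoothness need not be quoted. We also show that constraint nondegeneracy holds at every nonzero feasible point, which answers a question of the same authors. In particular, local quadratic convergence holds whenever the off-diagonal entries of the data matrix have a positive sum.

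**Key words.** Euclidean distance matrix, Spherical constraints, Constraint nondegeneracy, Generalized Jacobian, Semismooth Newton method.

**AMS subject classifications.** 49M15, 90C25, 90C33

## 1. Introduction

This paper concerns the fitting of $n$ points to approximate pairwise distances when the points must lie on a sphere of unknown center and radius. Bai, Qi and Xiu [3] add the center as an $(n+1)$th point and optimize over Euclidean distance matrices (EDMs), which makes the spherical constraints linear. Their algorithm solves a sequence of convex problems, each by a semismooth Newton method. Its theory consists of three statements:

- constraint nondegeneracy holds under a condition on an eigenvector [3, Prop. 3.5];
- constraint nondegeneracy at the solution makes every generalized Jacobian there positive definite [3, Thm. 3.9];
- under the same assumption, the Newton method converges locally at a quadratic rate [3, Thm. 3.10].

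The last two form the main theorem. We prove all three, the first in a stronger form.

This line of analysis goes back to Qi and Sun [13] for correlation matrices and to Qi [12] for EDMs. For the relation between nondegeneracy and nonsingular Jacobians in semidefinite programming, see Chan and Sun [4] and Im et al. [8]. The proof in [3], which is the only earlier one we know for the spherical problem, begins with a Householder change of coordinates. It obtains nondegeneracy by constructing preimages under the constraint map, as Shi and Li [16] later did for another EDM model. It obtains positive definiteness by inserting the spectral description of the generalized Jacobian of the semidefinite projection [17] and estimating the resulting blocks. The rate is then deduced from the strong semismoothness theorem of Sun and Sun [18] and the convergence theorem of Qi and Sun [14].

Our proof uses none of these tools. The positive and negative parts $P$ and $N$ of a symmetric matrix satisfy $PN=0$. Differentiating this equation shows that each generalized Jacobian $V$ of the positive part satisfies
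$$PV(H)+V(H)N=PH .$$
Hence $V(H)=H$ forces $HN=0$, and this implication replaces the block estimates. The same identity gives the quadratic error bound.

The ingredients have precedents. Linearizing complementarity is a standard device in interior-point methods [2]. Adding the identity to its transpose gives a Lyapunov equation of the kind used for the matrix absolute value in [18, 11]. Our test for nondegeneracy is a coordinate-free form of [3, Lemma 3.7] and is familiar in semidefinite programming [1, 9]. The matrices in that test are the equilibrium stress matrices of rigidity theory [6, 9]. Our contribution is to show that these elementary facts suffice for the whole theorem and remove the eigenvector condition.

Sect. 2 states the problem, the method and the textbook facts we use. Sect. 3.1 proves nondegeneracy at every nonzero feasible point, settling the question raised in [3, Sect. 6]. Sect. 3.2 proves the main theorem (Thms. 3.4 and 3.6). Sect. 4 concludes.

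**Notation.** $\mathcal S^{n+1}$ is the space of real symmetric matrices of order $n+1$, with the trace inner product and the Frobenius norm. Linear maps carry the induced operator norm. We write $A\succeq0$ when $A$ is positive semidefinite. The all-ones vector is $e$, the coordinate vectors are $e_i$, and $t_\pm:=\max\{\pm t,0\}$ for real $t$. We put
$$J:=I-\frac{1}{n+1}ee^T,\qquad \mathcal K:=\{A\in\mathcal S^{n+1}:\ JAJ\succeq0\}.$$
Thus $A\in\mathcal K$ exactly when $u^TAu\ge0$ for all $u\perp e$. As in [3], a square matrix $M$ is called positive definite if $\langle h,Mh\rangle>0$ for all $h\neq0$.

## 2. The Problem and the Method

This section collects the definitions and standard facts needed in Sect. 3.

### 2.1. Background on Projections

**(a) The semidefinite cone.** Let $\Pi$ be the metric projection onto the positive semidefinite cone. It replaces each eigenvalue $t$ by $t_+$, and it is nonexpansive. For $Z\in\mathcal S^{n+1}$,
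$$P:=\Pi(Z),\quad N:=\Pi(-Z)\qquad\text{satisfy}\qquad Z=P-N,\quad PN=0. \tag{1}$$

**(b) The cone $\mathcal K$.** The map $B\mapsto JBJ$ is the orthogonal projection of $\mathcal S^{n+1}$ onto the subspace of matrices that annihilate $e$. Membership in $\mathcal K$ restricts only this component of $B$, and $\Pi(JBJ)$ also annihilates $e$. This gives the formula of Gaffke and Mathar [7] for the projection onto $\mathcal K$:
$$\Pi_{\mathcal K}(B)=B-JBJ+\Pi(JBJ)=B+\Pi(-JBJ),\qquad J\,\Pi_{\mathcal K}(B)J=\Pi(JBJ). \tag{2}$$
As for every closed convex cone, $\Pi_{\mathcal K}$ is the gradient of $\frac12\|\Pi_{\mathcal K}(\cdot)\|^2$ [10].

**(c) The generalized Jacobian.** The set $\partial\Pi(Z)$ is the convex hull of all limits of derivatives $\Pi'(Z^k)$, where $Z^k\to Z$ and $\Pi$ is differentiable at $Z^k$. It is nonempty, and $Z\mapsto\partial\Pi(Z)$ has a closed graph; both facts hold for any Lipschitz map [5, Prop. 2.6.2]. Since $\Pi$ is nonexpansive, $\|V\|\le1$ for every $V\in\partial\Pi(Z)$.

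### 2.2. The Convex Problem and Its Dual

Let $D\in\mathcal S^{n+1}$ be arbitrary. Define $\mathcal A:\mathcal S^{n+1}\to\mathbb R^{2n}$ by
$$\mathcal A(A):=\Big(\operatorname{diag}(A),\ \big(A_{1(n+1)}-A_{j(n+1)}\big)_{j=2}^n\Big).$$
The convex relaxation [3, (11)] is
$$\min\ \tfrac12\|A+D\|^2\qquad\text{s.t.}\qquad\mathcal A(A)=0,\quad A\in\mathcal K. \tag{3}$$
The $2n$ components of $\mathcal A$ are linearly independent, so the adjoint $\mathcal A^*$ is injective. They involve only the diagonal and the last column. Every matrix in the range of $\mathcal A^*$ therefore has the form
$$\mathcal A^*(h)=\begin{bmatrix}\operatorname{Diag}(d)&b\\ b^T&d_0\end{bmatrix},\qquad d,b\in\mathbb R^n,\quad d_0\in\mathbb R. \tag{4}$$

The dual problem is
$$\min_{y\in\mathbb R^{2n}}\ \theta(y):=\tfrac12\|\Pi_{\mathcal K}(-D+\mathcal A^*(y))\|^2-\tfrac12\|D\|^2. \tag{5}$$
Put $Z(y):=-J(-D+\mathcal A^*(y))J$. By Sect. 2.1(b),
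$$F(y):=\nabla\theta(y)=\mathcal A\big(-D+\mathcal A^*(y)+\Pi(Z(y))\big). \tag{6}$$
Following [3, (38)], let $\widehat\partial F(y)$ be the set of matrices $M$ of the form
$$Mh=\mathcal A\big(H-V(JHJ)\big),\qquad H:=\mathcal A^*(h),\qquad V\in\partial\Pi(Z(y)). \tag{7}$$
The Newton method [3, (41)] is
$$y^{k+1}=y^k-M_k^{-1}F(y^k),\qquad M_k\in\widehat\partial F(y^k). \tag{8}$$

From now on $y^*$ is an optimal solution of (5), and
$$\overline A:=\Pi_{\mathcal K}(-D+\mathcal A^*(y^*))$$
is the associated solution of (3). It is feasible because $\mathcal A(\overline A)=F(y^*)=0$. By (2),
$$J\overline AJ=\Pi(-Z(y^*)). \tag{9}$$

## 3. Analysis of the Convex Relaxation

We treat the constraint qualification first and the Newton method second.

### 3.1. Constraint Nondegeneracy

For a feasible point $A$ of (3), let $\mathcal L(A)$ be the largest subspace contained in the tangent cone of $\mathcal K$ at $A$. *Constraint nondegeneracy* at $A$ means that $\mathcal A(\mathcal L(A))=\mathbb R^{2n}$ [3, Def. 3.2].

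**Lemma 3.1.** *Constraint nondegeneracy holds at a feasible point $A$ if and only if $h=0$ is the only vector for which $H=\mathcal A^*(h)$ satisfies*
$$He=0\qquad\text{and}\qquad H(JAJ)=0. \tag{10}$$

*Proof.* It suffices to show that (10) describes $\mathcal L(A)^\perp$. Put $G:=JAJ\succeq 0$. For any square matrix $W$ and any vector $a$, the curve
$$A-G+(I+tW)G(I+tW)^T+t(ae^T+ea^T),\qquad t\in\mathbb R,$$
lies in $\mathcal K$, because $J(A-G)J=0$ and $Je=0$. It passes through $A$ at $t=0$, so its velocity $WG+GW^T+ae^T+ea^T$ lies in $\mathcal L(A)$. Hence any $H\in\mathcal L(A)^\perp$ satisfies $\operatorname{Tr}(W^THG)+a^THe=0$ for all $W$ and $a$, which is (10).

Conversely, assume (10). By the spectral theorem, $H$ is a linear combination of matrices $uu^T$ with $u\perp e$ and $Gu=0$. For each such $u$, the linear function $B\mapsto u^TBu$ is nonnegative on $\mathcal K$ and zero at $A$. It is therefore nonnegative on the tangent cone and zero on $\mathcal L(A)$. Thus $H\in\mathcal L(A)^\perp$. $\square$

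In the language of rigidity theory, the next proof says that a star of bars of positive length carries no equilibrium stress.

**Proposition 3.2.** *Constraint nondegeneracy holds at every feasible point $A\ne0$ of (3). If $n\ge2$, it fails at $A=0$.*

*Proof.* As in Schoenberg's construction [15], write $JAJ=2X^TX$, and let $x^1,\dots,x^{n+1}$ be the columns of $X$. Then
$$\|x^i-x^j\|^2=\tfrac12(e_i-e_j)^TA(e_i-e_j)=-A_{ij}.$$
So $x^1,\dots,x^n$ lie at a common distance $R$ from $x^{n+1}$. If $A\neq0$, the points do not all coincide, and $R>0$.

Let $H=\mathcal A^*(h)$, written as in (4), satisfy (10). The equation $He=0$ gives $b=-d$ and $d_0=\sum_{i=1}^n d_i$. The equation $HX^TX=0$ gives $(XH)^T(XH)=0$, so $XH=0$. For $i\le n$, the $i$th column of this equation reads
$$d_i\,(x^i-x^{n+1})=0 .$$
Since $R>0$, we get $d=0$. Hence $H=0$ and $h=0$, and Lemma 3.1 applies.

Finally, $\mathcal L(0)=\{B:JBJ=0\}$ has dimension $n+1$, which is less than $2n$ when $n\ge2$. $\square$

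The hypothesis of [3, Prop. 3.5] concerns an eigenvector for a positive eigenvalue of a compression of $A$, so it implies $A\ne0$. That result is therefore contained in Prop. 3.2.

### 3.2. The Newton Method

**(a) Differentiating the complementarity equation.** The following identity takes the place of the spectral description of $\partial\Pi$.

**Lemma 3.3.** *Let $Z,P,N$ be as in (1). For all $V\in\partial\Pi(Z)$ and $H\in\mathcal S^{n+1}$,*
$$PV(H)+V(H)N=PH. \tag{11}$$

*Proof.* Suppose $\Pi$ is differentiable at $Z$ and $V=\Pi'(Z)$. The product rule applied to $\Pi(Z)(\Pi(Z)-Z)=0$ gives $V(H)N+P(V(H)-H)=0$, which is (11). The identity passes to limits because $P$ and $N$ are continuous in $Z$. It passes to convex combinations because it is affine in $V$. $\square$

**(b) Positive definiteness.** We can now prove [3, Thm. 3.9].

**Theorem 3.4.** *If constraint nondegeneracy holds at $\overline A$, then every $M\in\widehat\partial F(y^*)$ is positive definite.*

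*Proof.* Let $h,H,V$ be as in (7), and put $U:=V(JHJ)$. We have
$$\|U\|^2\le\|JHJ\|^2=\|H\|^2-\|H-JHJ\|^2 .$$
Since $\langle h,Mh\rangle=\langle H,H-U\rangle$, it follows that
$$2\langle h,Mh\rangle=\|H-U\|^2+\|H\|^2-\|U\|^2\ \ge\ \|H-U\|^2+\|H-JHJ\|^2 .$$
Suppose $\langle h,Mh\rangle\le0$. Then $H=JHJ$ and $V(H)=H$. The first equation gives $He=0$. The second, inserted in (11) at $Z=Z(y^*)$, gives $HN=0$. Here $N=J\overline AJ$ by (9), so $h=0$ by Lemma 3.1. $\square$

**(c) The linearization error.** The quadratic order of the next estimate is due to Sun and Sun [18], whose theorem is quoted in [3]. We derive it from (11), with an explicit constant.

**Lemma 3.5.** *Let $Z_*\in\mathcal S^{n+1}$, and choose $\sigma>0$ such that every nonzero eigenvalue of $Z_*$ has absolute value at least $\sigma$. For all $Z\in\mathcal S^{n+1}$ and $V\in\partial\Pi(Z)$, the matrix $E:=\Pi(Z)-\Pi(Z_*)-V(Z-Z_*)$ satisfies*
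$$\|E\|\le\frac{4(n+1)}{\sigma}\,\|Z-Z_*\|^2. \tag{12}$$

*Proof.* The bound passes to limits and convex combinations, so we may assume that $\Pi$ is differentiable at $Z$ and $V=\Pi'(Z)$. Then $Z$ is nonsingular: if $Zu=0$ with $u\ne0$, then $\Pi(Z+tuu^T)=\Pi(Z)+t_+uu^T$ is not differentiable at $t=0$.

Put $\delta:=\|Z-Z_*\|$, and write $Z=P-N$ and $Z_*=P_*-N_*$ as in (1). Applying (11) with $H=Z-Z_*$ gives $PE+EN=P(N-N_*)+(P-P_*)N$. Since $PN=P_*N_*=0$, this becomes
$$PE+EN=-PN_*-P_*N=(P-P_*)(N-N_*).$$
Let $u,v$ be unit eigenvectors of $Z$ with eigenvalues $\lambda\ge\mu$. Put $s:=\lambda_++\mu_-$, so that $s\ge\max\{|\lambda|,|\mu|\}>0$. Then
$$s\,u^TEv=-\lambda_+\,u^TN_*v-\mu_-\,u^TP_*v=u^T(P-P_*)(N-N_*)v. \tag{13}$$

If $s\ge\sigma/2$, the last expression in (13) gives $|u^TEv|\le2\delta^2/\sigma$, because $\Pi$ is nonexpansive.

If $s<\sigma/2$, every eigenvalue $t$ of $Z_*$ satisfies $|t|\le2|t-\lambda|$. Hence
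$$\|Z_*u\|\le2\|(Z_*-\lambda I)u\|=2\|(Z_*-Z)u\|\le2\delta,$$
and likewise $\|Z_*v\|\le2\delta$. Both $P_*$ and $N_*$ lie between $0$ and $Z_*^2/\sigma$ in the semidefinite order. By the Cauchy–Schwarz inequality, $|u^TP_*v|$ and $|u^TN_*v|$ are at most $4\delta^2/\sigma$. The middle expression in (13) now gives $|u^TEv|\le4\delta^2/\sigma$.

So in an orthonormal eigenbasis of $Z$, every entry of the symmetric matrix $E$ has absolute value at most $4\delta^2/\sigma$. This proves (12). $\square$

**(d) Local quadratic convergence.** The usual Newton argument, as in [14], now gives [3, Thm. 3.10].

**Theorem 3.6.** *Suppose constraint nondegeneracy holds at $\overline A$. Then there are $\varepsilon,C>0$ with the following property. Whenever $\|y^0-y^*\|\le\varepsilon$, the iteration (8) is well defined for every choice of the $M_k$, converges to $y^*$, and satisfies*
$$\|y^{k+1}-y^*\|\le C\|y^k-y^*\|^2,\qquad k=0,1,\dots$$

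*Proof.* There are $c,\varepsilon>0$ such that $\|Mh\|\ge c\|h\|$ for all $h$, whenever $\|y-y^*\|\le\varepsilon$ and $M\in\widehat\partial F(y)$. Otherwise, since $\partial\Pi$ is bounded and has a closed graph, passing to a limit would give a singular element of $\widehat\partial F(y^*)$, contrary to Thm. 3.4.

Take such $y$ and $M$, with $V$ as in (7), and put $y^+:=y-M^{-1}F(y)$. Let $Z:=Z(y)$ and $Z_*:=Z(y^*)$, so that $Z-Z_*=-J\mathcal A^*(y-y^*)J$. With $E$ and $\sigma$ as in Lemma 3.5, equations (6), (7) and $F(y^*)=0$ give
$$M(y^+-y^*)=M(y-y^*)-F(y)+F(y^*)=-\mathcal A(E).$$
By (12),
$$\|y^+-y^*\|\le C\|y-y^*\|^2,\qquad C:=\frac{4(n+1)\|\mathcal A\|^3}{c\,\sigma}.$$
Decrease $\varepsilon$ so that $C\varepsilon\le\frac12$. Each step then at least halves the distance to $y^*$, and the theorem follows by induction. $\square$

For distance data the hypothesis is automatic.

**Corollary 3.7.** *The conclusions of Thms. 3.4 and 3.6 hold whenever $\overline A\ne0$. This is the case if $\sum_{i\ne j}D_{ij}>0$.*

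*Proof.* The first claim follows from Prop. 3.2. For the second, note that $S:=I-ee^T$ is feasible for (3). If $\overline A=0$, then $-D+\mathcal A^*(y^*)$ lies in the polar cone of $\mathcal K$. Hence
$$0\ge\langle-D+\mathcal A^*(y^*),S\rangle=\sum_{i\ne j}D_{ij}.\qquad\square$$

Three remarks describe the scope of these results.

(R1) The data matrix built in [3, (4)] has nonnegative entries. Cor. 3.7 applies to it as soon as one of the given distances is positive. The penalty subproblems [3, (51)] have the form (3) with a different $D$, so they are covered whenever their solution is nonzero.

(R2) For $n\ge2$, the condition $\overline A\neq0$ is also necessary for the conclusion of Thm. 3.4. If $\overline A=0$, then $Z(y^*)\succeq0$ by (9). Taking the limit along $Z(y^*)+tI$ as $t\downarrow0$ shows that the identity map belongs to $\partial\Pi(Z(y^*))$. The corresponding $M$ has its range in $\mathcal A(\mathcal L(0))\ne\mathbb R^{2n}$, so it is singular.

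(R3) The proofs of Thms. 3.4 and 3.6 use neither strict complementarity nor the special form of $\mathcal A$. They remain valid when further homogeneous linear constraints are added, such as the pole constraints of [3, Sect. 5]. In that case one assumes that a dual solution exists and that the enlarged system is nondegenerate at $\overline A$.

## 4. Conclusion

Under constraint nondegeneracy, identity (11) yields both the positive definiteness of the generalized Jacobians at the solution and the local quadratic convergence of (8). The Householder coordinates, the spectral formula for the generalized Jacobian, the block estimates and the appeal to strong semismoothness are all unnecessary. For the spherical constraints, nondegeneracy reduces to the equations $d_i(x^i-x^{n+1})=0$. When $n\ge2$, it holds exactly when the sphere has positive radius.
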